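# Polynomially small random initialization suffices at every width: Guarantees for ill-conditioned overparameterized low-rank matrix reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stöger and Soltanolkotabi proved that gradient descent from a small random initialization reconstructs a low-rank matrix under the restricted isometry property, whatever the width of the factorization. Their isometry constant and step size scale as $\kappa^{-4}$, where $\kappa$ is the condition number, and their initialization is exponentially small in $\kappa^2$. For every width of at least twice the rank, we replace both factors $\kappa^{-4}$ by an inverse power of a logarithm and allow a polynomially small initialization. Up to logarithms, the iteration bound drops from $\kappa^8$ to $\kappa^2$. The error at initialization scale $\alpha$ improves from $\alpha^{21/16}$ to $\alpha^2$, and this exponent is exact. The algorithm is unchanged, and the measurements need not be random. The proof compares gradient descent with auxiliary runs that start inside the column space of the ground truth.

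## 1 Introduction

Low-rank matrix reconstruction is one of the few nonconvex problems for which the implicit regularization of gradient descent can be followed along the whole trajectory. One observes linear measurements of $XX^T$, where $X\in\mathbb R^{n\times r_\star}$, and fits a factor with $r\ge r_\star$ columns. We call $r$ the width. Stöger and Soltanolkotabi [1] showed that a small random initialization leads close to $XX^T$ at every width, because the first iterations act as a power method.

This explanation is costly when the condition number $\kappa$ of $X$ is large. The power method must find the weakest signal direction before the strongest one saturates, and the strongest grows $\kappa^2$ times faster. For a narrow factorization, the initialization must therefore be smaller than about $(r/n)^{3\kappa^2}$.

Wind [3] obtained a polynomial scale for asymmetric factorizations whose width is comparable to the dimension, and left smaller widths open. Both results also need an isometry constant that is polynomially small in $\kappa$. This raises the following question.

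> *Does gradient descent on a narrow factorization need an exponentially small initialization, or much more accurate measurements, to recover an ill-conditioned matrix?*

We prove that it needs neither.

> *A polynomially small random initialization suffices, and the condition number then enters the isometry constant and the step size only through its logarithm.*

The analysis has two phases. In the *growth phase*, the signal directions emerge at their own speeds, and the error after $k$ steps decays like $1/k$. We never require them to be aligned simultaneously while the iterates are small. In the *refinement phase*, the error decays geometrically down to the squared size of the initialization.

## 2 Low-rank matrix recovery via factorized gradient descent

Let $S^n$ be the space of symmetric $n\times n$ matrices and let $\mathcal A:S^n\to\mathbb R^m$ be linear. We observe $\mathcal A(XX^T)$, where $X\in\mathbb R^{n\times r_\star}$ has rank $r_\star$. Gradient descent on
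$$f(\bar U)=\tfrac14\|\mathcal A(\bar U\bar U^T-XX^T)\|_2^2,\qquad \bar U\in\mathbb R^{n\times r},$$
is the iteration
$$U_{k+1}=U_k+\mu\,\big[\mathcal A^*\mathcal A(XX^T-U_kU_k^T)\big]U_k,\qquad U_0=\alpha U. \tag{2.1}$$
The operator $\mathcal A$ and the matrix $X$ are deterministic. Unless stated otherwise, $U$ has independent centered Gaussian entries of variance $1/r$.

## 3 Main results

**Definition 3.1.** The operator $\mathcal A$ has the restricted isometry property (RIP) of rank $p$ with constant $\delta$ if $\big|\|\mathcal A(B)\|_2^2-\|B\|_F^2\big|\le\delta\|B\|_F^2$ for all $B\in S^n$ of rank at most $p$. The condition number of $X$ is $\kappa=\|X\|/\sigma_{r_\star}(X)$.

### 3.1 General case: $r\ge r_\star$

**Theorem 3.2.** There are absolute constants $c,C>0$ such that the following holds. Let $r\ge r_\star$, $\varepsilon\in(0,1)$ and $L\ge1$, and put $\gamma=\varepsilon(r-r_\star+1)/(3r)$. Suppose that $\mathcal A$ has the RIP of rank $2r_\star$ with constant $\delta$, and that
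$$\delta\le\frac{c\gamma^3}{\sqrt{r_\star}\,L^3},\qquad e^{-L}\le\mu\|X\|^2\le\frac{c\gamma^3}{L^3},\qquad e^{-L}\le\frac{\alpha}{\|X\|}\le\frac{c\gamma}{\kappa nL^2}. \tag{3.1}$$
Let $\hat k=\lceil 6000L/(\mu\sigma_{r_\star}(X)^2)\rceil$. With probability at least $1-\varepsilon^{r-r_\star+1}-3e^{-12r}$, the following two statements hold.

1. For $1\le k\le\hat k$, we have $\|U_kU_k^T-XX^T\|\le 7L/(\mu k)$.
2. For $\hat k\le k\le 1/(\mu n\alpha^2)$, a range that contains $\hat k$, we have
$$\frac{\sigma_{r_\star+1}(U)^2}{300}\,\alpha^2\ \le\ \|U_kU_k^T-XX^T\|_F\ \le\ Cn\alpha^2 .$$

For $r\ge2r_\star$, take $\varepsilon=1/100$. Then $\gamma\ge1/600$ can be absorbed into $c$, and the failure probability is at most $2\cdot10^{-r}$. For a polynomially small $\alpha$ one can take $L\asymp\ln(2n\kappa)$. In this range of widths the comparison with [1] is as follows, with constants omitted.

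| | [1, Theorem 3.3] | Theorem 3.2 |
|---|---|---|
| RIP constant | $\kappa^{-4}r_\star^{-1/2}$ | $L^{-3}r_\star^{-1/2}$ |
| Step size $\mu\lVert X\rVert^2$ | $\kappa^{-4}$ | $L^{-3}$ |
| Scale $\alpha/\lVert X\rVert$ | below both $(4\kappa^4n/\min\{r,n\})^{-3\kappa^2}$ and $1/(\kappa^7n)$ | $1/(\kappa nL^2)$ |
| Iteration bound at the largest allowed $\mu,\alpha$ | $\kappa^8$, up to logarithms | $\kappa^2L^4$ |
| Dependence of the error on $\alpha$ | at most $\alpha^{21/16}$ | $\alpha^2$, from above and below |

Gaussian measurements satisfy our hypothesis with high probability once $m\gtrsim nr_\star^2L^6$ [15], compared with $nr_\star^2\kappa^8$ in [1]. The theorem applies equally to structured operators with the RIP, such as samples from an incoherent operator basis [16].

**Interpretation.** Statement 1 says that after $k$ steps the part of the spectrum well above $L/(\mu k)$ has been learned. No eigenvalue gaps are needed. In statement 2, the factor $\sigma_{r_\star+1}(U)$ does not depend on $\alpha$ and is almost surely positive if $\min\{r,n\}>r_\star$. Hence the exponent $2$ is exact for every operator covered by the theorem.

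**Limitations.** The bound on $\delta$ involves $\ln(1/\alpha)$, so Theorem 3.2 does not contain the result of [1] for bounded $\kappa$, or for $\alpha\to0$ at fixed $\delta$. Proposition 3.5 shows that an error of order $\alpha^2$ can fail without such a dependence. Also, when $r-r_\star\ll r_\star$, the factor $\gamma$ costs additional powers of $r_\star$.

### 3.2 Special case: $r=r_\star$

Without overparameterization there is no error floor.

**Theorem 3.3.** Let $r=r_\star$. Under the hypotheses and on the event of Theorem 3.2, for all $k\ge\hat k$,
$$\|U_kU_k^T-XX^T\|_F\le Cn\alpha^2\big(1-\mu\sigma_{r_\star}(X)^2/600\big)^{k-\hat k}.$$

### 3.3 Special case: $r=n$ with orthonormal initialization

This is the setting of [2] and of [1, Theorem 3.5].

**Theorem 3.4.** Let $U\in\mathbb R^{n\times n}$ be orthogonal. Suppose that $\mathcal A$ has the RIP of rank $2r_\star$ with constant $\delta$, and that (3.1) holds with $\gamma=1$. Then both conclusions of Theorem 3.2 hold deterministically.

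Here the condition on $\delta$ is sharp up to logarithms.

**Proposition 3.5.** Let $r_\star<n$ and $\beta\in(0,1]$. There are $X$ with $\|X\|=\kappa=1$ and $\mathcal A$ with the RIP of rank $n$ and constant $\beta/\sqrt{r_\star}$ such that, for $U=I$, $\alpha\le1$, $\mu\le1/10$ and all $k$,
$$\|U_kU_k^T-XX^T\|\ge\big(2\alpha^{2\beta-2}+3\mu k\big)^{-1}.$$

For $\beta=1$ there is no geometric convergence. For any fixed $\beta>0$, the error after $O(\mu^{-1}\ln(1/\alpha))$ steps is not $O(\alpha^2)$ as $\alpha\to0$.

## 4 Related work

**Gradient descent from small initialization.** Li, Ma and Zhang [2] treated $r=n$, and [1] treated all widths. The method of [1] has been extended to asymmetric matrices [4], incremental learning [5] and noisy measurements [6]. These extensions keep the polynomial dependence of $\delta$ on $\kappa$.

The closest work to ours is Wind's [3], on the asymmetric problem. In our notation, its RIP theorem needs $\delta\lesssim\kappa^{-4}r_\star^{-1/2}$ and a step size of order $\kappa^{-6}$ up to a logarithm. It allows a polynomial scale provided the initial misalignment is bounded, which for Gaussian initialization essentially means $r\gtrsim n$. Theorem 3.2 answers the symmetric version of Wind's question about smaller widths. The slow convergence at late times in the overparameterized case is studied in [11].

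**Other algorithms.** Preconditioning makes the iteration count polylogarithmic in $\kappa$, but the isometry constant in [7] is still polynomially small in $\kappa$. Mirror descent succeeds with a constant $\delta$, at the price of working with full matrices [8]. For Gaussian measurements, exact parameterization and spectral initialization, the sample size can be made linear in $r_\star$ [9, 10]. Those bounds are polynomial in $\kappa$, and both papers ask whether this is necessary.

**Techniques.** Treating measurement error and discretization as a single perturbation of gradient flow is Wind's idea [3]. The explicit solution of the Riccati equation below is classical (see, for example, [13]), as is the method of integrating some modes forward in time and the others backward [14]. Auxiliary sequences create independence in [9, 12], where the measurements are altered. Ours alter the initialization instead. The refinement phase is a variant of standard local convergence arguments such as [19].

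## 5 Overview and key ideas of the proof

Let $M=XX^T$, and let the columns of $V$ be an orthonormal basis of its range. The matrices $U_kU_k^T$ lie on a solution of
$$\dot Z=(M+F)Z+Z(M+F)-2Z^2, \tag{5.1}$$
where $F(t)$ is small compared with the current error. If the error decays like $L/t$, then $\int\|F\|$ loses only logarithmic factors, although the time horizon is of order $\kappa^2L$.

**Aligned initializations are stable.** Suppose that $U_0=VS$ with $S$ well conditioned. We show that the solution of (5.1) is Lipschitz in $F$ and in $S/\alpha$, with polylogarithmic constants. Gronwall's inequality would give constants exponential in $\kappa^2L$.

**A general initialization acts like an aligned one.** The trajectory from $U_0$ is close to the one from $V\tilde S$, where $\tilde S=V^TU_0+K[F]U_0$. The matrix $K[F]$ records how much of the remaining part of $U_0$ is moved into the range of $M$. For a narrow factorization, this part is $\sqrt{n/r}$ times larger than $V^TU_0$. A norm bound on $K[F]$ therefore cannot keep $\tilde S$ well conditioned. Moreover, $F$ depends on $U_0$.

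**Auxiliary sequences restore independence.** We run gradient descent from $VS$ for every $S$ in a ball around $V^TU_0$. These runs are independent of the remaining part of $U_0$. Stability and a Gaussian comparison inequality control their corrections uniformly in $S$. A continuity argument then transfers the bound to the true trajectory.

## 6 Preliminaries

### 6.1 Notation and normalization

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. We also use the unitarily invariant norms
$$\|B\|_{(p)}=\Big(\sum_{i\le p}\sigma_i(B)^2\Big)^{1/2},\qquad \|B\|_\sharp=\|B\|_F+\|B\|_*/\sqrt{r_\star}.$$
Thus $\|B\|_{(1)}=\|B\|$ and $\|B\|_\sharp\le2\|B\|_*$. If $B$ has rank at most $2r_\star$, then
$$\|B\|_\sharp\le4\|B\|_{(r_\star)}\le4\sqrt{r_\star}\,\|B\|. \tag{6.1}$$
Put $\Pi=VV^T$, $\Pi_\perp=I-\Pi$ and $\Delta=\mathcal A^*\mathcal A-\mathrm{Id}$. From now on, $C$ denotes absolute constants that do not depend on $c$. The constant $c$ is chosen last and sufficiently small.

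After rescaling, $\|X\|=1$. Set
$$\lambda=\kappa^{-2},\qquad \eta=\frac{c\gamma^3}{L^3},\qquad \phi=\frac{\sqrt c\,\gamma^3}{L^2},\qquad \nu=14\alpha\sqrt n,\qquad T=\mu\hat k .$$
Then $\mu\le\eta$, and we may assume $\delta=\eta/\sqrt{r_\star}$. Since $1+T\le6002L\kappa^2$, condition (3.1) gives
$$\nu\sqrt{1+T}\le\frac{Cc\gamma}{\sqrt n\,L^{3/2}},\qquad 64\alpha^2(1+T)<1,\qquad \ln(1+T)\le2L,\qquad \hat k\le e^{3L}. \tag{6.2}$$
In particular, $\nu^2\le Cc^2\lambda$ and $T\le1/(n\alpha^2)$.

### 6.2 Restricted isometry property

**Lemma 6.1.** Every $B\in S^n$ satisfies $\|\Delta B\|_{(r_\star)}\le\delta\|B\|_\sharp$ and $|\langle\Delta B,B\rangle|\le\delta\|B\|_\sharp^2$.

*Proof.* By polarization, $|\langle\Delta B,B'\rangle|\le\delta\|B\|_F\|B'\|_F$ for symmetric $B,B'$ of rank at most $r_\star$. Split a general $B$ into blocks $B_0,B_1,\dots$ of $r_\star$ eigenvalues each, in order of decreasing modulus. Then $\|B_{i+1}\|_F\le\|B_i\|_*/\sqrt{r_\star}$, so $\sum_i\|B_i\|_F\le\|B\|_\sharp$. Both claims follow by summing over the blocks. ∎

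### 6.3 Gradient descent as a perturbed Riccati equation

Let $F(t)\in S^n$ be piecewise continuous. We write $Z(t;F,U_0)$ for the solution of (5.1) with initial value $U_0U_0^T$.

**Lemma 6.2.** Let $\dot Y=(M+F)Y$, $Y(0)=U_0$ and $\Gamma(t)=I+2\int_0^tY^TY$. Then $Z(t;F,U_0)=Y(t)\Gamma(t)^{-1}Y(t)^T$. Moreover:

(a) If $\|F\|\le1$ throughout and $\|U_0\|\le1$, then $\|Z(t)\|\le2$.

(b) If $\int_0^t\|F\|\le1/2$, then $\sigma_i(Z(t))\ge\sigma_i(U_0)^2/(3+6t\sigma_i(U_0)^2)$ for all $i$.

*Proof.* Differentiating verifies the formula.

For (a), we have $\frac{d}{dt}Y^TY\preceq4Y^TY=2\dot\Gamma$, so $Y^TY\preceq2\Gamma$.

For (b), we have $\frac{d}{ds}Y^TY\succeq-2\|F\|Y^TY$, so $Y(s)^TY(s)\preceq3Y(t)^TY(t)$ for $s\le t$. Hence $\Gamma(t)\preceq I+6tY(t)^TY(t)$. With $y=\sigma_i(Y(t))^2\ge\sigma_i(U_0)^2/3$, this gives $\sigma_i(Z(t))\ge y/(1+6ty)$. ∎

For $Z\in S^n$, $G=\mathcal A^*\mathcal A(M-Z)$ and $0\le u\le\mu$, define
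$$\Phi_u(Z)=\Delta(M-Z)-uG^2(I+uG)^{-1}+u(GZ+ZG)+u^2GZG. \tag{6.3}$$
Consider a run of gradient descent, with $Z_k=U_kU_k^T$ and $G_k=\mathcal A^*\mathcal A(M-Z_k)$. As long as $\mu\|G_k\|<1$, we say that the run *generates* the path $F(\mu k+u)=\Phi_u(Z_k)$, $0\le u<\mu$.

**Lemma 6.3.** The generated path satisfies $Z_k=Z(\mu k;F,U_0)$. On the set $\mathcal D=\{Z:0\preceq Z\preceq2I,\ \delta\|Z-M\|_\sharp\le1\}$ we have $\|G\|\le3$ and
$$\|\Phi_u(Z)\|\le2\delta\|Z-M\|_\sharp+C\eta\|Z-M\|,\qquad \|\Phi_u(Z)-\Phi_u(Z')\|_{(r_\star)}\le C\eta\|Z-Z'\|_\sharp .$$

*Proof.* The curve $Z=(I+uG_k)Z_k(I+uG_k)$ solves $\dot Z=\tilde GZ+Z\tilde G$, where
$$\tilde G=G_k(I+uG_k)^{-1}=M+\Phi_u(Z_k)-Z.$$
This is (5.1).

On $\mathcal D$, Lemma 6.1 gives $\|G\|\le\|Z-M\|+\delta\|Z-M\|_\sharp\le3$ and $\|G-G'\|_{(r_\star)}\le2\|Z-Z'\|_\sharp$. The last three terms of (6.3) have norm at most $C\mu\|G\|$, which proves the first bound. For the second, replace the factors of these terms one at a time, using the resolvent identity for the inverse. ∎

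## 7 Analysis of the growth phase

The longer proofs of this section are in Appendix A. For a path on $[0,T)$ put
$$[F]_p=\sup_t\,(1+t)\|F(t)\|_{(p)},\qquad\text{so that}\qquad \int_0^T\|F\|_{(p)}\le2L[F]_p .$$
We call $F$ *admissible* if $[F]_1\le\phi$. We call $S\in\mathbb R^{r_\star\times r}$ *regular* if its $r_\star$ singular values lie in $[\alpha\gamma/2,8\alpha]$.

### 7.1 Stability for aligned initializations

Let $Z=Z(\cdot\,;F,VS)$ and fix $t\in(0,T]$. Define $P$ on $[0,t]$ by $\dot P=-(M+F-2Z)P$ and $P(t)=I$, and put $Q=ZP$. Then
$$\dot Q=(M+F)Q,\qquad \dot P=-(M+F)P+2Q,\qquad Q(t)=Z(t). \tag{7.1}$$
Define a rate $\theta$ and a weight $\omega$ by
$$e^{2\theta t}=\frac1{64\alpha^2(1+t)},\qquad \omega(s)=\frac1{1+t-s}+\frac L{1+t}.$$
By (3.1) and (6.2), we have $0<\theta t\le L$ and, for all $s\in[0,t]$,
$$\int_0^t\omega\le3L,\qquad \int_0^t\frac{\omega(u)}{1+u}\,du\le\frac{6L^2}{1+t}\le6L\,\omega(s). \tag{7.2}$$
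Roughly, $\theta$ is the eigenvalue of $M$ that is being learned at time $t$. The next lemma shows that, backward in time, $P$ grows no faster than $Q$ decays.

**Lemma 7.1.** Let $F$ be admissible and $S$ regular, and suppose that $\|Z(t)-M\|\le10L/(1+t)$. Then, for $0\le s\le t$,
$$\|Q(s)\|\le24\,\omega(s),\qquad \|Q(s)\|\le\frac C\gamma e^{-\theta(t-s)}\omega(s),\qquad \|P(s)\|\le\frac{CL}{\gamma^2}e^{\theta(t-s)}.$$
Moreover, $\|S^TV^TP(0)\|\le CL/(\gamma\sqrt{1+t})$.

This yields the stability estimate. Its first part shows that the extra hypothesis of Lemma 7.1 always holds.

**Lemma 7.2.** Let $F,F'$ be admissible and $S,S'$ regular. For $t\le T$ and $p\in\{1,r_\star\}$,
$$(1+t)\,\|Z(t;F,VS)-M\|\le6L, \tag{7.3}$$
$$(1+t)\,\|Z(t;F,VS)-Z(t;F',VS')\|_{(p)}\le\frac C{\gamma^3}\Big(L^2\frac{\|S-S'\|_F}\alpha+L^3[F-F']_p\Big). \tag{7.4}$$

### 7.2 Reduction to an aligned initialization

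Suppose that $\int_0^T\|F\|\le1/2$. By the contraction principle, the equation
$$\Xi(s)=\Pi_\perp+\int_0^s\Pi_\perp F(u)\Xi(u)\,du-\int_s^Te^{-M(u-s)}\Pi F(u)\Xi(u)\,du \tag{7.5}$$
has a unique solution. It satisfies $\|\Xi\|\le2$, $\Xi=\Xi\Pi_\perp$ and $\dot\Xi=(M+F)\Xi$. We define $K[F]=-V^T\Xi(0)$, so that $K[F]=K[F]\Pi_\perp$.

**Lemma 7.3.** Let $\|U_0\|_F\le\nu/2$.

(a) If $\int_0^t\|F\|\le1/2$, where $t$ may exceed $T$, then $\sum_{i>r_\star}\sigma_i(Z(t;F,U_0))\le\nu^2$.

(b) If $F,F'$ are admissible, then $\|K[F]-K[F']\|_F\le8L[F-F']_{r_\star}$.

(c) If $F$ is admissible and $\tilde S=V^TU_0+K[F]U_0$ is regular, then for $t\le T$,
$$(1+t)\,\|Z(t;F,U_0)-Z(t;F,V\tilde S)\|_\sharp\le L/\sqrt n .$$

### 7.3 Auxiliary sequences

For regular $S$, run (2.1) from $VS$. Denote the resulting matrices $U_kU_k^T$ by $Z_k^S$ and the generated path by $F^S$.

**Lemma 7.4.** The path $F^S$ is admissible and $Z_k^S\in\mathcal D$ for $k\le\hat k$. For regular $S,S'$ and $k\le\hat k$,
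$$(1+\mu k)\|Z_k^S-M\|_\sharp\le24\sqrt{r_\star}L,\qquad (1+\mu k)\|Z_k^S-Z_k^{S'}\|_\sharp\le\frac{CL^2}{\alpha\gamma^3}\|S-S'\|_F .$$

*Proof.* We use induction on $k$. Suppose that $F^S$, restricted to $[0,\mu k)$ and extended by zero, is admissible. The matrix $Z_k^S$ has rank at most $r_\star$, so (7.3) and (6.1) give the first bound. Together with Lemma 6.2(a), this gives $Z_k^S\in\mathcal D$.

On the next interval we have $1+t\le2(1+\mu k)$. Lemma 6.3 therefore gives $(1+t)\|F^S(t)\|\le C\eta L\le\phi$ there, which completes the induction.

Let $d$ be the maximum over $k$ of the left side of the second bound. Lemma 6.3 gives $[F^S-F^{S'}]_{r_\star}\le C\eta d$. By (7.4) and (6.1),
$$d\le CL^2\|S-S'\|_F/(\alpha\gamma^3)+Cc\,d,$$
and the last term can be absorbed. ∎

For $0\le k<\hat k$, define the normalized measurement errors
$$E_k^S=\frac{1+\mu k}{48\eta L}\,\Delta(M-Z_k^S).$$
By Lemmas 6.1 and 7.4,
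$$\|E_k^S\|_{(r_\star)}\le\frac12,\qquad \|E_k^S-E_k^{S'}\|_{(r_\star)}\le\frac{CL}{\alpha\gamma^3\sqrt{r_\star}}\|S-S'\|_F. \tag{7.6}$$
A *word* of length $p\ge0$ is a product $w^S=E_{k_1}^S\cdots E_{k_p}^S$, the empty product being $I$. The next lemma reduces the correction $K[F^S]U$ to words. Words contain no discretization terms, and this is why the step size needs no factor $r_\star^{-1/2}$.

**Lemma 7.5.** For regular $S$ and any $U\in\mathbb R^{n\times r}$,
$$\|K[F^S]U\|_F\le8L\phi\,\sup_w\|V^Tw^S\Pi_\perp U\|_F .$$

Let $S_0=\alpha V^TU$ and $\mathcal B=\{S:\|S-S_0\|_F\le\alpha\gamma/2\}$. We call $U$ *good* if it has the following three properties.

- (U1) The $r_\star$ singular values of $V^TU$ lie in $[\gamma,7]$. In particular, every $S\in\mathcal B$ is regular.
- (U2) $\|U\|_F\le7\sqrt n$.
- (U3) $\|K[F^S]U\|_F\le\gamma/4$ for all $S\in\mathcal B$.

**Lemma 7.6.** The Gaussian matrix $U$ is good with probability at least $1-\varepsilon^{r-r_\star+1}-3e^{-12r}$.

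The proof uses three standard facts.

1. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\ell u$ with probability at most $e^{-u^2/2}$ [20, Theorem 5.6].
2. If the $L^2$ increments of one centered Gaussian process are bounded by those of another, then so is its expected supremum. This is the Sudakov–Fernique inequality [17, Section 7.2].
3. A standard Gaussian matrix $\Omega\in\mathbb R^{r_\star\times r}$ satisfies $\mathbb E\|\Omega\|\le2\sqrt r$ [17, Section 7.3] and
$$\mathbb P\Big(\sigma_{r_\star}(\Omega)\le\frac{\varepsilon(r-r_\star+1)}{e\sqrt r}\Big)\le\varepsilon^{r-r_\star+1}.$$
For $r_\star\ge2$ this follows from [18, Proposition A.3]. For $r_\star=1$ it follows from the bound $\mathbb P(\chi_r^2\le xr)\le(ex)^{r/2}$.

*Proof of Lemma 7.6.* By facts 1 and 3, (U1) and (U2) hold outside an event of probability $\varepsilon^{r-r_\star+1}+2e^{-12r}$.

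Condition on a value of $V^TU$ satisfying (U1). Then $\mathcal B$ and all auxiliary sequences are fixed. The matrix $\Pi_\perp U$ has the law of $\Pi_\perp\Omega/\sqrt r$, where $\Omega\in\mathbb R^{n\times r}$ is standard Gaussian.

Fix the indices of a word of length $p\ge1$, and let $A^S=V^Tw^S\Pi_\perp$. By (7.6), $\|A^S\|_F\le2^{-p}$, and $S\mapsto A^S$ is Lipschitz in the Frobenius norm with constant
$$\ell=\frac{Cp2^{-p}L}{\alpha\gamma^3\sqrt{r_\star}}.$$
Consider the process $\langle(A^S-A^{S_0})\Omega,D\rangle$, indexed by $S\in\mathcal B$ and $\|D\|_F\le1$. Its $L^2$ increments are at most $\ell\|S-S'\|_F+\ell\frac{\alpha\gamma}2\|D-D'\|_F$. They are therefore bounded by those of
$$\sqrt2\,\ell\Big(\langle\Omega_1,S-S_0\rangle+\frac{\alpha\gamma}2\langle\Omega_2,D\rangle\Big),$$
where $\Omega_1,\Omega_2\in\mathbb R^{r_\star\times r}$ are independent and standard Gaussian. Fact 2 gives
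$$\mathbb E\sup_{S\in\mathcal B}\|A^SU\|_F\le2^{-p}+\sqrt2\,\ell\alpha\gamma\sqrt{r_\star}\le Cp2^{-p}L/\gamma^2 .$$

This supremum is a $2^{-p}r^{-1/2}$-Lipschitz function of $\Omega$. There are at most $e^{3Lp}$ index sequences of length $p$. Apply fact 1 with $u^2=2p(3L+13r)$ and take a union bound over all lengths and sequences. Outside an event of probability $\sum_{p\ge1}e^{-13pr}\le e^{-12r}$, we obtain
$$\|V^Tw^S\Pi_\perp U\|_F\le CL/\gamma^2$$
for all nonempty words and all $S\in\mathcal B$. The empty word contributes zero. Lemma 7.5 now gives $\|K[F^S]U\|_F\le C\sqrt c\,\gamma\le\gamma/4$. ∎

### 7.4 The true trajectory

We can now prove the main result of this section.

**Theorem 7.7.** If $U$ is good, then the run from $\alpha U$ generates an admissible path, and $(1+\mu k)\|Z_k-M\|\le7L$ for $k\le\hat k$.

*Proof.* For $\zeta\in[0,1]$, run gradient descent from $U_0^\zeta=\alpha(\Pi+\zeta\Pi_\perp)U$. By (U2), $\|U_0^\zeta\|_F\le\nu/2$. Let $\mathcal I$ be the set of $\zeta$ for which this run and its generated path $F$ satisfy
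$$\max_{k\le\hat k}\|G_k\|\le4,\qquad [F]_1\le\phi,\qquad \|K[F]U\|_F\le\gamma/2. \tag{7.7}$$
Each quantity is continuous in $\zeta$ near any point at which the preceding inequalities hold. Hence $\mathcal I$ is closed. It contains $0$ by Lemma 7.4 and (U3). We show that all three inequalities are strict on $\mathcal I$. Then $\mathcal I$ is also open, so $1\in\mathcal I$.

Let $\zeta\in\mathcal I$. The matrix
$$\tilde S=V^TU_0^\zeta+K[F]U_0^\zeta=S_0+\alpha\zeta K[F]U$$
lies in $\mathcal B$ and is thus regular. By (7.3), (6.1) and Lemma 7.3(c),
$$(1+\mu k)\|Z_k-M\|\le7L,\qquad (1+\mu k)\|Z_k-M\|_\sharp\le25\sqrt{r_\star}L. \tag{7.8}$$
Together with Lemma 6.2(a), this gives $Z_k\in\mathcal D$. Lemma 6.3 then yields $\|G_k\|\le3$ and $[F]_1\le C\eta L\le\phi/2$.

For the third inequality, we compare with the auxiliary run from $V\tilde S$. By Lemma 6.3, Lemma 7.3(c) and (7.4),
$$[F-F^{\tilde S}]_{r_\star}\le C\eta\max_k\,(1+\mu k)\|Z_k-Z_k^{\tilde S}\|_\sharp\le\frac{C\eta L}{\sqrt n}+\frac{C\eta L^3}{\gamma^3}[F-F^{\tilde S}]_{r_\star}.$$
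The last coefficient is $Cc\le1/2$, so $[F-F^{\tilde S}]_{r_\star}\le C\eta L/\sqrt n$. By (U2), (U3) and Lemma 7.3(b),
$$\|K[F]U\|_F\le\frac\gamma4+8L\cdot\frac{C\eta L}{\sqrt n}\cdot7\sqrt n<\frac\gamma2 .$$
Thus $1\in\mathcal I$, and (7.8) finishes the proof. ∎

## 8 Analysis of the refinement phase

Once the error is well below $\lambda$, the residual $\rho_k=\|\mathcal A(Z_k-M)\|_2$ contracts. The proof of the following lemma is in Appendix B.

**Lemma 8.1.** Suppose that $\|Z_k-M\|\le\lambda/10$ and $\sum_{i>r_\star}\sigma_i(Z_k)\le\tau\le1$. Then $\rho_k\le C\sqrt{r_\star}$ and
$$\rho_{k+1}\le\max\{(1-\mu\lambda/600)\rho_k,\ 10\tau\}.$$
The second hypothesis alone implies
$$\|Z_k-M\|_F\le2\rho_k+\tau,\qquad \|Z_k-M\|_\sharp\le6(\rho_k+\tau). \tag{8.1}$$

## 9 Proof of the main results

### 9.1 Proof of Theorem 3.2

By Lemma 7.6 we may assume that $U$ is good. Statement 1 follows from Theorem 7.7.

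For $\hat k/2\le k\le\hat k$, Theorem 7.7 gives $\|Z_k-M\|\le14L/T\le\lambda/10$. By Lemma 7.3(a), Lemma 8.1 applies to these $k$ with $\tau=\nu^2$. This range contains at least $\hat k/3$ steps, and $e^{-\lambda T/1800}\le e^{-3L}\le\alpha^3$. Therefore
$$\rho_{\hat k}\le\max\{C\sqrt{r_\star}\,\alpha^3,\ 10\nu^2\}=10\nu^2.$$

We claim that, for $\hat k\le k\le1/(\mu n\alpha^2)$,
$$\rho_k\le10\nu^2\qquad\text{and}\qquad\int_0^{\mu k}\|F\|\le\frac12. \tag{9.1}$$
This holds at $\hat k$. Suppose that it holds from $\hat k$ up to $k$, and that $k+1\le1/(\mu n\alpha^2)$. For $\hat k\le j\le k$, Lemma 7.3(a) and (8.1) give
$$\|Z_j-M\|_\sharp\le66\nu^2\le\lambda/10.$$
Lemma 8.1 then gives $\rho_{k+1}\le10\nu^2$. Also $Z_j\in\mathcal D$, so by Lemma 6.3,
$$\int_0^{\mu(k+1)}\|F\|\le2L\phi+\frac{C\eta\nu^2}{n\alpha^2}\le\frac12.$$
This proves (9.1).

The upper bound in statement 2 now follows from (8.1), since $\|Z_k-M\|_F\le21\nu^2$. For the lower bound, (U2) gives $\mu k\,\|U_0\|^2\le49$. As $M$ has rank $r_\star$, Lemma 6.2(b) yields
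$$\|Z_k-M\|_F\ge\sigma_{r_\star+1}(Z_k)\ge\sigma_{r_\star+1}(U_0)^2/300.\qquad∎$$

### 9.2 Proof of Theorem 3.3

Every $Z_k$ has rank at most $r_\star$, so we may take $\tau=0$ in Lemma 8.1. Its first hypothesis holds for all $k\ge\hat k$ by induction, because $\|Z_k-M\|_F\le2\rho_k\le20\nu^2\le\lambda/10$. Hence $\rho_k$ contracts at every step, and (8.1) gives the claim. ∎

### 9.3 Proof of Theorem 3.4

An orthogonal $U$ satisfies (U1) and (U2) with $\gamma=1$. By (7.6), $\|V^Tw^S\Pi_\perp U\|_F\le1/2$ for every word, so Lemma 7.5 gives (U3). Thus $U$ is good, which is all that Section 9.1 uses. ∎

### 9.4 Proof of Proposition 3.5

Let $X=(e_1,\dots,e_{r_\star})$, $B_1=M/\sqrt{r_\star}$, $B_2=e_ne_n^T$ and $\delta=\beta/\sqrt{r_\star}$. Define
$$\Delta B=\delta\big(\langle B,B_1\rangle B_2+\langle B,B_2\rangle B_1\big),\qquad \mathcal A=(\mathrm{Id}+\Delta)^{1/2}.$$
The map $\Delta$ has operator norm $\delta$, so $\mathcal A$ has the stated RIP.

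The iterates are diagonal. Let $x_k$ be the common value of the first $r_\star$ diagonal entries of $Z_k$, and let $z_k$ be the last entry. Then
$$x_{k+1}=x_k\big(1+\mu(1-x_k-\beta z_k/r_\star)\big)^2,\qquad z_{k+1}=z_k\big(1+\mu(\beta(1-x_k)-z_k)\big)^2 .$$
Both sequences stay in $(0,1]$, since $xe^{1-x}\le1$.

Let $g_k=1+\mu(1-x_k)\ge1$. We have
$$1+\mu(\beta(1-x_k)-z_k)\ge g_k^\beta(1-\mu z_k),\qquad (1-\mu z_k)^{-2}\le1+3\mu z_k.$$
Hence $z_{k+1}^{-1}\le g_k^{-2\beta}(z_k^{-1}+3\mu)$. Since $\prod_{j<k}g_j^2\ge x_k/\alpha^2$, it follows that
$$z_k^{-1}\le\alpha^{2\beta-2}x_k^{-\beta}+3\mu k.$$
If $x_k\ge1/2$, this proves the claim. Otherwise the error exceeds $1/2$, which also suffices. ∎

## 10 Conclusion

We have shown that gradient descent recovers ill-conditioned matrices from a polynomially small random initialization at every width. For $r\ge2r_\star$, the isometry constant and the step size are those of the well-conditioned case up to logarithms, and the error is of exact order $\alpha^2$.

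Several questions remain. We do not know whether the factor $\gam^{3}$ (that is, $\gamma^3$) is needed when $r$ is close to $r_\star$, or what the correct power of $L$ is. Our guarantee lasts until iteration $1/(\mu n\alpha^2)$, so for $r>r_\star$ early stopping is relaxed but not removed. Finally, the resulting sample size is still quadratic in $r_\star$. Proposition 3.5 suggests that a linear sample size with this convergence speed requires more than the RIP.

## Appendix A: Proofs for the growth phase

### A.1 Proof of Lemma 7.1

Let $\Pi_+$ be the spectral projector of $M$ for the eigenvalues above $\theta$, and let $\Pi_-=I-\Pi_+$. For $0\le\vartheta\le x\le1$ and $u\ge0$,
$$xe^{-(x-\vartheta)u}\le\vartheta+1/(1+u).$$
If $\Pi_+\ne0$, then $\theta<1$ and hence $\theta\le2L/(1+t)$. Writing $Z(t)=M+(Z(t)-M)$, we obtain
$$\|e^{-M(t-s)}Z(t)\|\le12\,\omega(s),\qquad \|e^{-(M-\theta)(t-s)}\Pi_+Z(t)\|\le12\,\omega(s). \tag{A.1}$$

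**Unweighted bound.** By (7.1),
$$Q(s)=e^{-M(t-s)}Z(t)-\int_s^te^{-M(u-s)}F(u)Q(u)\,du. \tag{A.2}$$
By (A.1) and (7.2), the number $a_0=\sup_s\|Q(s)\|/\omega(s)$ satisfies $a_0\le12+6L\phi a_0$. Thus $a_0\le24$ and $\int_0^t\|Q\|\le72L$.

**Weighted bounds.** Put $\hat Q(s)=e^{\theta(t-s)}Q(s)$ and $\hat P(s)=e^{-\theta(t-s)}P(s)$. Then
$$\frac{d}{ds}\hat Q=(M-\theta+F)\hat Q,\qquad \frac d{ds}\hat P=-(M-\theta+F)\hat P+2e^{-\theta(t-s)}Q .$$
Let $a=\sup_s\|\hat Q(s)\|/\omega(s)$ and $b=\sup_s\|\hat P(s)\|$.

We apply variation of constants backward from $t$ to $\Pi_+\hat Q$ and $\Pi_-\hat P$, and forward from $0$ to $\Pi_-\hat Q$ and $\Pi_+\hat P$. In all four cases the matrix exponentials are contractions. Hence
$$\begin{aligned}
\|\Pi_+\hat Q(s)\|&\le(12+6L\phi a)\,\omega(s),&\quad \|\Pi_-\hat Q(s)\|&\le\|\hat Q(0)\|+6L\phi a\,\omega(s),\\
\|\Pi_-\hat P(s)\|&\le145L+2L\phi b,&\quad \|\Pi_+\hat P(s)\|&\le\|\Pi_+\hat P(0)\|+144L+2L\phi b .
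\end{aligned} \tag{A.3}$$

**The boundary condition at zero.** Let $W=Z(0)/(64\alpha^2)$. Regularity of $S$ gives $(\gamma/16)^2\Pi\preceq W\preceq\Pi$. The choice of $\theta$ gives $(1+t)\hat Q(0)=W\hat P(0)$. With $h=\|W^{1/2}\hat P(0)\|$, it follows that
$$\|\hat Q(0)\|\le\frac h{1+t}\le\frac hL\,\omega(s),\qquad \|\Pi_+\hat P(0)\|\le\frac{16h}\gamma .$$
Inserting these bounds into (A.3) gives
$$a\le24+2h/L,\qquad b\le CL+32h/\gamma.$$
On the other hand, split $\hat P(0)^TW\hat P(0)$ using $I=\Pi_++\Pi_-$. This gives
$$h^2\le\frac{16h}\gamma(1+t)\|\Pi_+\hat Q(0)\|+h\,\|\Pi_-\hat P(0)\| .$$
Since $(1+t)\omega(0)\le2L$, the left column of (A.3) yields
$$h\le\frac{32L}\gamma(12+6L\phi a)+145L+2L\phi b\le\frac{CL}\gamma+\frac{CL\phi}\gamma\,h .$$
The last coefficient is at most $1/2$. Therefore $h\le CL/\gamma$, $a\le C/\gamma$ and $b\le CL/\gamma^2$. Finally, $\|S^TV^TP(0)\|=8\alpha e^{\theta t}h=h/\sqrt{1+t}$. ∎

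### A.2 Proof of Lemma 7.2

**Comparison.** Write $Z,Z'$ for the two solutions. The case $t=0$ is immediate. Suppose first that both solutions satisfy the hypothesis of Lemma 7.1 at a time $t>0$. Subtracting their equations gives
$$\frac d{ds}(Z-Z')=(M+F-2Z)(Z-Z')+(Z-Z')(M+F'-2Z')+(F-F')Z'+Z(F-F').$$
Let $P',Q'$ be the matrices associated with $Z'$. Differentiating $P^T(Z-Z')P'$ and integrating, we get
$$Z(t)-Z'(t)=P(0)^T\big(Z(0)-Z'(0)\big)P'(0)+\int_0^t\Big(P^T(F-F')Q'+Q^T(F-F')P'\Big)ds .$$

In the integral, the exponential factors in Lemma 7.1 cancel. By (7.2), its $\|\cdot\|_{(p)}$ norm is at most $CL^3\gamma^{-3}[F-F']_p/(1+t)$.

For the first term, use
$$SS^T-S'S'^T=(S-S')S'^T+S(S-S')^T,\qquad \|P(0)\|,\|P'(0)\|\le\frac{CL}{\gamma^2\alpha\sqrt{1+t}},$$
together with the last bound of Lemma 7.1. The first term is then at most $CL^2\|S-S'\|_F/(\gamma^3\alpha(1+t))$. This proves (7.4) under the extra hypothesis. It remains to prove (7.3), which removes that hypothesis.

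**The case $F=0$.** Let $\Lambda=V^TMV$. The solution is $V\Sigma(t)V^T$, where
$$\Sigma(t)^{-1}=e^{-\Lambda t}(SS^T)^{-1}e^{-\Lambda t}+\Lambda^{-1}(I-e^{-2\Lambda t}).$$
Since $64\alpha^2\le\lambda$ and $\alpha\gamma/2\ge e^{-2L}$, we have $\Lambda^{-1}\preceq(SS^T)^{-1}\preceq e^{4L}I$. Consequently
$$\Lambda^{-1}\preceq\Sigma(t)^{-1}\preceq\Lambda^{-1}+e^{4L}e^{-2\Lambda t},$$
and therefore
$$\|\Lambda-\Sigma(t)\|\le\max_{0\le x\le1}\min\{x,\ x^2e^{4L-2xt}\}\le\frac{5L}{1+t}.$$
For the last step, use $x(1+t)\le5L$ when $xt\le4L$, and $xe^{-xt}\le1/(1+t)$ otherwise.

**General $F$.** The function $(1+t)\|Z(t;F,VS)-M\|$ is continuous and is at most $1$ at $t=0$. Whenever it is at most $10L$, the comparison with $(F',S')=(0,S)$ shows that it is at most $5L+CL^3\gamma^{-3}\phi\le6L$. Hence it never exceeds $6L$. ∎

### A.3 Proof of Lemma 7.3

Since $\Xi(0)=\Pi_\perp-VK[F]$, we have $U_0=V\tilde S+\Xi(0)U_0$. The linear solution in Lemma 6.2 therefore splits as $Y=\tilde Y+N$. Here $\tilde Y$ starts from $V\tilde S$, and $N=\Xi U_0$ satisfies $\|N(s)\|_F\le\nu$.

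**(a)** Use this splitting with $t$ in place of $T$ in (7.5). The matrix $Y(t)\Gamma(t)^{-1/2}$ is within Frobenius distance $\nu$ of a matrix of rank at most $r_\star$. The claim follows from the Eckart–Young theorem.

**(b)** Subtracting the two equations (7.5) gives
$$\sup_s\|\Xi-\Xi'\|_{(r_\star)}\le\frac12\sup_s\|\Xi-\Xi'\|_{(r_\star)}+2\int_0^T\|F-F'\|_{(r_\star)}.$$
This suffices, because $K[F]-K[F']$ has $r_\star$ rows.

**(c)** By continuity we may take $t>0$. Let $\tilde Z,\tilde\Gamma,P,Q$ belong to the solution from $V\tilde S$, and put $B=\tilde\Gamma(t)^{-1}\tilde Y(t)^T$. Then $\tilde Y(s)B=Q(s)$, since both sides solve the same linear equation and agree at $t$.

By (7.1), $\frac d{ds}\tilde Y^TP=2\tilde Y^T\tilde YB$. Integrating gives $B=\tilde S^TV^TP(0)$. Thus $B$ has rank at most $r_\star$, and $\|B\|\le CL/(\gamma\sqrt{1+t})$ by Lemma 7.1.

Define
$$J=N(t)-2\int_0^tQ^TN,\qquad H=Y(t)^T-\Gamma(t)B=J^T-2\int_0^tY^TNB .$$
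Completing the square gives
$$Z(t)=Y(t)B+B^TY(t)^T-B^T\Gamma(t)B+H^T\Gamma(t)^{-1}H .$$
The corresponding identity for $\tilde Z(t)$ has no last term. Subtracting the two, we find
$$Z(t)-\tilde Z(t)=JB+B^TJ^T-2\int_0^t(NB)^TNB+H^T\Gamma(t)^{-1}H .$$

We have $\|J\|_F\le145L\nu$ and $2\int_0^t\|NB\|_F^2\le CL^2\nu^2/\gamma^2$. Since $2\int_0^tY^TY\preceq\Gamma(t)$, the Cauchy–Schwarz inequality gives
$$\|\Gamma(t)^{-1/2}H\|_F\le\|J\|_F+\Big(2\int_0^t\|NB\|_F^2\Big)^{1/2}\le CL\nu/\gamma .$$
Bound the first two terms using $\|JB\|_\sharp\le2\|J\|_F\|B\|$, and the last two using $\|\cdot\|_\sharp\le2\|\cdot\|_*$. With $x=\nu\sqrt{1+T}/\gamma$, we obtain
$$(1+t)\|Z(t)-\tilde Z(t)\|_\sharp\le CL^2(x+x^2).$$
By (6.2), this is at most $L/\sqrt n$. ∎

### A.4 Proof of Lemma 7.5

Fix $S$ and omit it from the notation. Call a matrix an *atom* if it is a word, or if it has the form $wVDV^Tw'$ with words $w,w'$ and $\|D\|\le1$. Words have spectral norm at most one, so the set of atoms is closed under products and transposition.

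Let $\|\cdot\|_\circ$ be the norm on the span of the atoms whose unit ball is their closed absolutely convex hull. It is submultiplicative and invariant under transposition. The span is an algebra containing $I$, $M$, $Z_0$ and all $E_k$, so it contains every matrix estimated below. Checking on atoms shows that
$$\|V^TB\Pi_\perp U\|_F\le\|B\|_\circ\,\sup_w\|V^Tw\Pi_\perp U\|_F. \tag{A.4}$$
We also have $\|\Pi B\Pi\|_\circ\le\|B\|$. Hence $\|\Pi_\perp\|_\circ\le2$, $\|e^{-Mu}\|_\circ\le3$ for $u\ge0$, and
$$\|B\|_\circ\le\|B\|+2\|\Pi_\perp B\|_\circ\qquad\text{for symmetric }B. \tag{A.5}$$

We prove by induction over the steps that $(1+s)\|F(s)\|_\circ\le\phi$ for all $s<T$. Assume this for $s<t=\mu k$, and put
$$q=(1+t)\|Z_k-M\|_\circ/L.$$
The first term of (A.2) has $\circ$-norm at most $(1+3q)\omega(s)$. By (7.2), and since $18L\phi\le1/2$, it follows that $\|Q(s)\|_\circ\le2(1+3q)\omega(s)$.

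Because $\Pi_\perp Q(0)=0$ and $\Pi_\perp M=0$, equation (7.1) gives $\Pi_\perp Z_k=\int_0^t\Pi_\perp FQ$. Hence
$$\|\Pi_\perp Z_k\|_\circ\le C\phi L^2(1+q)/(1+t).$$
Now (A.5) and (7.3) give $q\le6+C\phi L(1+q)$, so $q\le7$. Applying (A.5) once more gives $\|Z_k\|_\circ\le3$. For $k=0$, both bounds follow directly from $\Pi_\perp Z_0=0$.

By the definition of $E_k$, we have $\|\Delta(M-Z_k)\|_\circ\le48\eta L/(1+t)$. Therefore $\|G_k\|_\circ\le\min\{5,\,8L/(1+t)\}$. Formula (6.3), with a Neumann series for the inverse, yields
$$\|\Phi_u(Z_k)\|_\circ\le\frac{48\eta L}{1+t}+C\mu\|G_k\|_\circ\le\frac{C\eta L}{1+t}\le\frac\phi{2(1+t)} .$$
This completes the induction.

Equation (7.5) now gives $\sup_s\|\Xi(s)\|_\circ\le2+4L\phi\sup_s\|\Xi(s)\|_\circ$, so $\|\Xi\|_\circ\le4$. Hence
$$VK[F]=\int_0^Te^{-Mu}\Pi F(u)\Xi(u)\,du$$
has $\circ$-norm at most $8L\phi$. Apply (A.4) to this matrix. ∎

## Appendix B: Proof for the refinement phase

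*Proof of Lemma 8.1.* We omit the index $k$ from $Z_k$, $G_k$ and $\rho_k$, and write $R=M-Z$.

**Comparison of norms.** The matrix $R$ is within nuclear distance $\tau$ of a matrix of rank at most $2r_\star$. Hence $\|R\|_\sharp\le3(\|R\|_F+\tau)$. By Lemma 6.1 and $\delta\le1/36$,
$$\big|\rho-\|R\|_F\big|\le\sqrt\delta\,\|R\|_\sharp\le\tfrac12(\|R\|_F+\tau).$$
This proves (8.1). With the first hypothesis we also have $\|Z\|\le1.1$ and $\operatorname{tr}Z\le3r_\star$. Thus $\|R\|_\sharp\le5\sqrt{r_\star}$, $\rho\le C\sqrt{r_\star}$ and $\|G\|\le1$.

**Descent.** We have $Z_{k+1}=Z+\mu B$, where $B=GU_k\bar U^T+\bar UU_k^TG$ and $\bar U=(I+\mu G/2)U_k$. Moreover,
$$\langle G,B\rangle\ge(2-\mu\|G\|)\|GU_k\|_F^2,\qquad \|B\|_\sharp\le2\|GU_k\|_F\Big(\|\bar U\|+\frac{\|\bar U\|_F}{\sqrt{r_\star}}\Big)\le C\|GU_k\|_F .$$
By Lemma 6.1 and $\mu\le c$,
$$\rho_{k+1}^2=\rho^2-2\mu\langle G,B\rangle+\mu^2\|\mathcal A(B)\|_2^2\le\rho^2-\mu\|GU_k\|_F^2. \tag{B.1}$$
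This settles the case $\rho\le10\tau$.

**Lower bound on the gradient.** Let $\Pi_1$ project onto the top $r_\star$ eigenvectors of $Z$, and let $\Pi_2=I-\Pi_1$. Then $Z\succeq0.9\lambda\Pi_1$ and $\Pi_1M\Pi_1\succeq0.8\lambda\Pi_1$. Since $M$ has rank $r_\star$, the Schur complement of this block vanishes:
$$\Pi_2M\Pi_2=\Pi_2R\Pi_1\,(\Pi_1M\Pi_1)^{\dagger}\,\Pi_1R\Pi_2 .$$
So $\|\Pi_2M\Pi_2\|_F\le\frac18\|R\Pi_1\|_F$, and therefore
$$\|R\|_F\le3\|R\Pi_1\|_F+\tau\le3\|G\Pi_1\|_F+9\delta(\|R\|_F+\tau)+\tau .$$
It follows that $\|R\|_F\le4\|G\Pi_1\|_F+2\tau$, and hence $\rho\le8\|G\Pi_1\|_F+5\tau$.

If $\rho>10\tau$, then $\|G\Pi_1\|_F\ge\rho/16$, and so
$$\|GU_k\|_F^2\ge0.9\lambda\|G\Pi_1\|_F^2\ge\lambda\rho^2/300.$$
Inserting this into (B.1) gives $\rho_{k+1}\le(1-\mu\lambda/600)\rho$. ∎
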